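\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\near}{\operatorname{near}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\myParagraph}[1]{\medskip\noindent{\sffamily\bfseries #1}}

\title{Near-Optimal Samples for Curved Planar Trajectories\\ of Bounded Complexity and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the full model of trajectory scan statistics, a region counts every trajectory that it touches exactly once. When trajectories and regions are both curved, the standard bounds on the size of an $\eps$-sample have an exponent that tends to $2$ with the number of parameters. We show that in the plane, at bounded precision, the exponent is $4/3$, as it is for points and halfplanes. Every finite family of planar semialgebraic sets of constant complexity, with integer coefficients of absolute value at most $U$, has an $\eps$-sample of size $O(\eps^{-4/3}(U/\eps)^\delta)$ for intersection with all semialgebraic regions of constant complexity. Here $\delta>0$ is any constant, and $4/3$ cannot be lowered. For real coefficients in the unit square, the same bound holds with spatial error $1/U$. The proof reduces intersection to a small number of point-in-region tests. It also evaluates $n$ regions on $n$ trajectories, of constant complexity and with $O(\log n)$-bit coefficients, in randomized time with exponent below $3/2$. For disks the time is $O(n^{7/5+\delta})$.
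\end{abstract}

\section{Introduction}

A spatial scan statistic searches a family of regions for the one in which a measured population differs most from a baseline~\cite{Kul97}. On large data the search is run on a sample that preserves the fraction of the population in every region. The size of that sample enters the running time directly~\cite{MP18}. For points in the plane it is well understood: about $\eps^{-4/3}$ points give error $\eps$, for any regions bounded by algebraic curves of constant degree~\cite{MWW93}.

Matheny, Xie and Phillips~\cite{MXP19} extended scan statistics to trajectories. They reduced two of their three models to points. The third is the \emph{full model}, in which a trajectory belongs to a region if it touches it. For this model they had no such reduction, and they used a random sample of order $\eps^{-2}$ trajectories.

The essential obstacle is tangency. A smooth trajectory can graze a curved region at a place that neither determines alone. Splines, circular arcs, and positions with individual radii of uncertainty all behave this way. The general theory treats such an object as a point in its parameter space. With $s$ parameters on each side, it gives samples of size about $\eps^{-2s/(s+1)}$. We ask whether the right exponent depends on $s$ or only on the plane in which the objects lie.

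\myParagraph{Our Contributions.}
At bounded precision it depends only on the plane. Throughout, trajectories and regions are planar semialgebraic sets of constant complexity, and $\delta>0$ is an arbitrary constant.

\begin{itemize}
\item If the trajectories have integer coefficients of absolute value at most $U$, there is an $\eps$-sample of size $O(\eps^{-4/3}(U/\eps)^\delta)$. The discrepancy of $n$ such trajectories is $O(n^{1/4}(nU)^\delta)$. The regions may have arbitrary real coefficients (Theorem~\ref{thm:integer}). The exponents $4/3$ and $1/4$ are optimal.
\item Trajectories in the unit square with real coefficients have a sample of size $O(\eps^{-4/3}(\eps\alpha)^{-\delta})$ with statistical error $\eps$ and spatial error $\alpha$ (Theorem~\ref{thm:real}).
\item If $n$ trajectories and $n$ regions each have $s\ge3$ integer parameters of absolute value at most $U$, all $n$ full-model counts can be computed exactly in Monte Carlo time $O(n^{3/2-1/(8s-14)}(nU)^\delta)$ on a real RAM (Theorem~\ref{thm:eval}).
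\end{itemize}

All three follow from one reduction of the full model to points (Sections~\ref{sec:model}--\ref{sec:spatial}). Table~\ref{tab:bounds} gives examples. The hidden constants depend on the complexity, and so on the number of pieces in a trajectory. We do not remove the dependence on precision.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|cc|}
\hline
Quantity & Earlier (any precision) & Here (polynomial precision)\\
\hline
Sample size, disks against disks & $\eps^{-3/2}$ & $\eps^{-4/3}$\\
Sample size, cubic arcs against ellipses & $\eps^{-5/3}$ & $\eps^{-4/3}$\\
Sample size, $s$ parameters on each side & $\eps^{-2s/(s+1)}$ & $\eps^{-4/3}$\\
Counting time, $n$ disks or circles & $n^{3/2}$ & $n^{7/5}$\\
\hline
\end{tabular}
\caption{Bounds up to an arbitrarily small increase in the exponent. Polynomial precision means $U=\eps^{-O(1)}$ or $U=n^{O(1)}$. The earlier bounds follow from~\cite{MWW93,Mat95,APS93}.}
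\label{tab:bounds}
\end{table}

\section{Preliminaries and Overview}

\myParagraph{Trajectories and regions.}
A semialgebraic set has \emph{complexity at most $\Delta$} if it is a Boolean combination of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. We fix $\Delta$. A \emph{region} is any such subset of $\R^2$, and a \emph{trajectory} is any nonempty one. In particular, a trajectory may be a spline with a constant number of pieces, or a neighborhood of one. Hidden constants may depend on $\Delta$ and $\delta$.

\myParagraph{Samples.}
Let $T$ be a finite multiset of trajectories. Write $\hit_T(C)$ for the fraction of $T$ that meets a region $C$, and $\near_T(C)$ for the fraction at distance at most $\alpha$ from $C$.

\begin{definition}
A subfamily $S\subseteq T$ is an \emph{$\eps$-sample} if $|\hit_S(C)-\hit_T(C)|\le\eps$ for every region $C$. It is an \emph{$(\eps,\alpha)$-sample} if for every region $C$,
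\[
\hit_S(C)\le\near_T(C)+\eps \qquad\text{and}\qquad \hit_T(C)\le\near_S(C)+\eps .
\]
The \emph{discrepancy} of $T$ is $\min_{\chi:T\to\{\pm1\}}\max_C\big|\sum_{t:\,t\cap C\ne\emptyset}\chi(t)\big|$.
\end{definition}

\myParagraph{Algebraic tools.}
Call a real number \emph{$U$-small} if it is algebraic of degree $O(1)$ and height $U^{O(1)}$. We use these consequences of quantifier elimination and cylindrical decomposition~\cite{BPR06}.

\begin{fact}\label{fact:alg}
A set defined by a first-order formula of constant size has constant complexity. In fixed dimension, $n$ sets of constant complexity have $n^{O(1)}$ membership patterns. If their coefficients are integers of size $U^{O(1)}$, each pattern occurs at a point with $U$-small coordinates. A number defined by a formula of constant size with $U$-small coefficients is $U$-small, so it is zero or has absolute value at least $U^{-O(1)}$.
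\end{fact}

Thus the range spaces for $\hit$ and $\near$ have constant VC-dimension. A random sample of size $O(\eps^{-2})$ preserves both fractions within $\eps$ with constant probability~\cite{LLS01}.

A set \emph{crosses} a cell if it meets the cell without containing it. Put $e(2)=2$, and $e(s)=2s-3$ for $s\ge3$. Vertical decomposition of a random sample gives the following cuttings~\cite{CEGS91,HW87}.

\begin{fact}\label{fact:cut}
Given finitely many positively weighted sets of constant complexity in $\R^s$, there is a partition of $\R^s$ into at most $r^{e(s)+o(1)}$ cells, each crossed by at most a $1/r$ fraction of the weight. For constant $r$ it can be computed in expected linear time.
\end{fact}

\myParagraph{Factorization norm.}
For a real matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_a\|u_a\|_2\cdot\max_b\|v_b\|_2$ over all factorizations $M_{ab}=\langle u_a,v_b\rangle$. Let $\|\cdot\|_*$ denote the sum of the singular values.

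\begin{fact}[\cite{LSS08,Ban98,MNT20}]\label{fact:gamma}
The function $\gamma_2$ is a norm, and
\[
\gamma_2(M)=\sup_w\big\|\big(\sqrt{w(a)w(b)}\,M_{ab}\big)_{a,b}\big\|_*,
\]
where the weights are positive and sum to $1$ on the rows and on the columns. If $M$ has $m$ columns, there are signs $\chi(a)$ such that $|\sum_a\chi(a)M_{ab}|=O(\gamma_2(M)\sqrt{\log 2m})$ for all $b$.
\end{fact}

\myParagraph{Remaining challenges.}
We bound $\gamma_2$ of the intersection matrix by partitioning it into constant blocks. A test of points against planar regions refines such a partition and increases a suitable potential by only a constant factor. Bisection locates a tangency with $O(\log U)$ tests, but this loses a factor $U^{O(1)}$.

We use $O(\sqrt{\log U})$ tests. We first learn $\sqrt{\log U}$ bits of the difference between the curvatures. After that, a constant number of tests gains another $\sqrt{\log U}$ bits of the location. The gain comes from the fact that all pairs in a block pass the same tests. The curvature estimate stays valid as we zoom in, so it can be reused at every scale. Tangencies of higher order are handled by differentiating first.

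\section{A Point Query Model}\label{sec:model}

\myParagraph{Mathematical definition.}
Let $A$ and $B$ be finite index sets. A \emph{block} is a product $A'\times B'\subseteq A\times B$. A \emph{point query} on a block gives each index on one side a point of $\R^2$, and each index on the other side a planar set of constant complexity. The answer for a pair is whether the point lies in the set. The query partitions the block into smaller blocks, with a constant answer on each.

A \emph{procedure} starts with $A\times B$, makes a query, and continues separately on each resulting block. It must work for any such partition. Its choices may depend on the current block and on the earlier blocks and answers. For instance, it may select one index of the current block as a reference. A quantity is \emph{public} if it is the same for all pairs in the block. It is \emph{held by} a side if it depends only on the index from that side.

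The \emph{depth} of a procedure is the largest number of queries on a branch. A procedure \emph{decides} a $0/1$ matrix if it labels each final block with the common value of its entries.

For example, suppose each index $i$ has a polynomial $p_i$ of constant degree, $x_a$ is held by $A$, and $c$ is public. Then $(p_a-p_b)(x_a)<c$ is a point query, with point $(x_a,p_a(x_a))$ and set $\{(x,y):y<p_b(x)+c\}$.

\begin{lemma}\label{lem:depth}
Fix $q\in(2/3,1)$. If a matrix $M$ with $n$ rows is decided by a procedure of depth $k$, then $\gamma_2(M)\le2\Lambda^k n^{1-1/(2q)}$. The constant $\Lambda$ depends only on $q$ and the complexity of the query sets.
\end{lemma}

\begin{proof}
Fix weights as in Fact~\ref{fact:gamma}, and put $w(A'\times B')=w(A')w(B')$. We claim that a query on a block $R$ can be answered by a partition with
\begin{equation}\label{eq:potential}
\sum_i w(R_i)^q\le\Lambda\,w(R)^q .
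\end{equation}
Apply Fact~\ref{fact:cut} to the query sets, obtaining at most $L=r^{2+o(1)}$ cells. The points of a cell form a finished block with the sets that contain the cell, and another with the sets that miss it. They form an unfinished block with the sets that cross it. By concavity, the sum of $w^q$ over the unfinished blocks is at most
\[
r^{-q}L^{1-q}\,w(R)^q=r^{2-3q+o(1)}\,w(R)^q\le\tfrac12 w(R)^q
\]
for a large constant $r$. Each unfinished block has fewer query sets than $R$. Induction proves \eqref{eq:potential} with $\Lambda=4L$.

The final blocks therefore satisfy $\sum w(R)^q\le\Lambda^k$. In the weighted matrix, a block labeled $1$ has rank one and singular value $\sqrt{w(R)}$. Put $\theta=n^{-1/q}$. The blocks of weight above $\theta$ contribute at most $\Lambda^k\theta^{1/2-q}$ to $\|\cdot\|_*$. The other blocks are disjoint, so their sum has squared Frobenius norm at most $\Lambda^k\theta^{1-q}$. That sum has rank at most $n$, and so contributes at most $(n\Lambda^k\theta^{1-q})^{1/2}$. Each contribution is at most $\Lambda^k n^{1-1/(2q)}$.
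\end{proof}

The exponent tends to $1/4$ as $q$ tends to $2/3$.

\section{Locating Tangencies}\label{sec:tangent}

We first treat graphs of polynomials of a fixed degree $D\ge2$. Constants in this section depend on $D$.

\subsection{Guessing the Location}

The next lemma is the main step. If the difference of two polynomials is close to a known parabola at an unknown position, it improves an estimate of that position by a factor $\lambda/2$. The number of queries does not depend on $\lambda$.

\begin{lemma}\label{lem:guess}
Let $\lambda\ge32$ and $\eta=\lambda^{-4}$. Suppose each index $i$ has a polynomial $f_i$ of degree at most $D$, and $A$ holds numbers $x_a$. A procedure of depth $O(1)$ produces at most three candidates, each held by one side, with the following property. If a pair $(a,b)$, its difference $f=f_a-f_b$, and a real number $\xi$ satisfy $|x_a-\xi|\le1$ and
\begin{equation}\label{eq:parabola}
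|f(x)-\tfrac12(x-\xi)^2|\le\eta,\qquad |f'(x)-(x-\xi)|\le\eta
\qquad\text{whenever }|x-\xi|\le5\lambda,
\end{equation}
then one of the candidates for this pair is within $2/\lambda$ of $\xi$.
\end{lemma}

\begin{proof}
Call such a pair \emph{good}. The reference indices chosen below need not belong to good pairs.

First query whether $|f(x_a)|\le1$. Good pairs pass, so stop on blocks that fail. In a passing block choose $b_0$, and put $g_b=f_b-f_{b_0}$. Both $(a,b)$ and $(a,b_0)$ passed, so $|g_b(x_a)|\le2$ throughout the block. The first candidate, held by $A$, is
\[
x_a-(f_a-f_{b_0})'(x_a)=x_a-f'(x_a)-g_b'(x_a).
\]
For a good pair with $|g_b'(x_a)|\le1/\lambda$, it is within $\eta+1/\lambda$ of $\xi$.

For every other good pair, $x_a$ lies in
\[
E_b=\{x:\ |g_b(x)|\le2,\ |g_b'(x)|>1/\lambda\}.
\]
This set has $O(1)$ components. On each, $g_b$ is monotone and varies by at most $4$, so each has length at most $4\lambda$. For every $j$, query whether $x_a$ lies in the $j$th component of $E_b$. Stop if all answers are negative. Otherwise all the $x_a$ of the current block lie in one interval of length at most $4\lambda$. Choose one of them as a public number $o$. Good pairs have $|o-\xi|\le5\lambda$.

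Put $u_a=f_a'(o)$, $v_b=f_b'(o)$, and
\[
Q(a,b)=f_a(o)-f_b(o)-\tfrac12(u_a-v_b)^2 .
\]
By \eqref{eq:parabola}, a good pair satisfies
\begin{equation}\label{eq:newton}
|(o-u_a+v_b)-\xi|\le\eta
\end{equation}
and $|Q(a,b)|\le\eta+5\lambda\eta+\eta^2/2\le6\lambda\eta$. Query whether $|Q(a,b)|\le6\lambda\eta$. This is a point query with point $(u_a,f_a(o))$. Any four indices of a passing block satisfy
\[
|(u_a-u_{a'})(v_b-v_{b'})|
=|Q(a,b)-Q(a',b)-Q(a,b')+Q(a',b')|\le24\lambda\eta\le\lambda^{-2}.
\]
Hence the $u_a$ have diameter at most $1/\lambda$, or the $v_b$ do. Choose $a_1,b_1$ in the block. The last two candidates are $o-u_a+v_{b_1}$, held by $A$, and $o-u_{a_1}+v_b$, held by $B$. By \eqref{eq:newton}, one is within $\eta+1/\lambda\le2/\lambda$ of $\xi$.
\end{proof}

Since $f=(-f_b)-(-f_a)$, the lemma also applies when $B$ holds the initial estimate.

\subsection{Searching Across Scales}

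\begin{theorem}\label{thm:poly}
Let $U\ge2$. Suppose each index $i$ has a closed interval $J_i\subseteq[0,1]$ and a polynomial $p_i$ of degree at most $D$, with real coefficients of absolute value at most $U$. Write $h=p_a-p_b$ and $J=J_a\cap J_b$. Assume that for every pair, either $h>0$ on $J$ (possibly vacuously) or $\min_Jh\le-1/U$. Then a procedure of depth $O(\sqrt{\log U})$ decides which case holds.
\end{theorem}

\begin{proof}
A \emph{witness} is a number $x\in J$ with $h(x)<0$. A held number can be checked to be a witness with $O(1)$ queries. We check $O(1)$ held numbers, including the endpoints of $J_a$ and $J_b$, and report the second case exactly when one is a witness.

It remains to serve pairs for which $h$ is nonconstant and has a critical point $\xi\in J$ with $h(\xi)\le-1/U$. Let $\sigma=(\sigma_1,\dots,\sigma_D)$ list the signs of $h'(\xi),\dots,h^{(D)}(\xi)$. We run the search below once for each of the $3^D$ possible vectors, and check its output. We analyze one pair in the run with the correct $\sigma$. In other runs the output is harmless, and any undefined choice is made arbitrarily.

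\emph{Comparing a held number $x$ with $\xi$.}
Query the signs of $h'(x),\dots,h^{(D)}(x)$. By Thom's lemma~\cite{BPR06}, prescribing the signs of a polynomial and of all its derivatives defines a connected set. If the signs equal $\sigma$, then $h'$ vanishes between $x$ and $\xi$, so $x=\xi$. Otherwise let $j<D$ be the largest index at which they differ. The sign of $h^{(j+1)}$ is $\sigma_{j+1}$ everywhere between $x$ and $\xi$. It is nonzero, because $h^{(j)}$ is not constant there. Thus $h^{(j)}$ is strictly monotone in a known direction, and its two signs give the order of $x$ and $\xi$.

\emph{The search.}
Let $\lambda$ be a power of two, at least a large constant, with $\log\lambda=\Theta(\sqrt{\log U})$. We maintain a public scale $\ell$, a held number $x$ with $|x-\xi|\le\ell$, and public numbers $\kappa_2,\dots,\kappa_D$. Initially $\ell=1$, $x=0$, and all $\kappa_k=0$. Each round replaces $\ell$ by $\ell'=2\ell/\lambda$, as follows.
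\begin{enumerate}
\item For each $k$ with $\kappa_k\ne0$, apply Lemma~\ref{lem:guess} to the polynomials $f_i(z)=p_i^{(k-2)}(\ell z)/(\kappa_k\ell^2)$ and the held number $x/\ell$. Multiply its candidates by $\ell$. For each resulting $x'$, compare $\xi$ with $x'-\ell'$ and $x'+\ell'$. If some $x'$ is within $\ell'$ of $\xi$, take it as the new $x$.
\item If none is, the round is \emph{slow}. Bisect $[x-\ell,x+\ell]$ to obtain a new $x$ within $\ell'$ of $\xi$. For each $k$, set $\kappa_k=0$ if $|h^{(k)}(x)|<1/U$. Otherwise find $\kappa_k$ equal to $h^{(k)}(x)$ up to relative error $\lambda^{-7}$, by binary search among $O(\lambda^7\log U)$ public thresholds.
\end{enumerate}
Step 1 uses $O(1)$ queries and step 2 uses $O(\log\lambda)$. Stop when $\ell\le cU^{-2}$, for a small constant $c$, or after $25D+1$ slow rounds. The depth is $O(\log U/\log\lambda+\log\lambda)=O(\sqrt{\log U})$. The invariant $|x-\xi|\le\ell$ holds throughout, since every guess is verified.

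\emph{The required accuracy.}
Write $h(\xi+y)=\sum_jc_jy^j$. Then $c_0\le-1/U$, $c_1=0$, and $|c_j|=O(U)$. Put
\[
\rho=\min_{j\ge2,\ c_j\ne0}|c_0/c_j|^{1/j}=\Omega(U^{-2}).
\]
For $|y|\le\rho/2$ we have $|h(\xi+y)-c_0|\le|c_0|/2$. So if the search ends with $\ell\le\rho/2$, then $h$ is negative between $x$ and $\xi$, and either $x$ or an endpoint of $J$ is a witness. The first stopping rule gives this accuracy. It suffices to show that at most $25D$ slow rounds begin with $\ell>\rho/2$.

\emph{Counting slow rounds.}
Call $k$ \emph{dominant} at $y>0$ if $|c_k|y^k\ge|c_j|y^j$ for all $j$. Each index is dominant on an interval, and the dominant index changes at most $D$ times. Put $W=\lambda^8$. A round with $\ell>\rho/2$ is \emph{regular of order $k$} if $k$ is dominant throughout $[\ell/W,\ell W]$. Then $k\ge2$, since $c_1=0$ and $0$ is dominant only on $(0,\rho]$. Each change of the dominant index prevents at most $1+2\log W/\log(\lambda/2)\le21$ rounds from being regular.

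In a regular round of order $k$ we have $|c_j|\ell^j\le W^{-|j-k|}|c_k|\ell^k$ for all $j$. Consequently
\[
H(z):=\frac{h^{(k-2)}(\xi+\ell z)}{k!\,c_k\ell^2}
=\frac{z^2}2+\sum_{j\ge k-2,\ j\ne k}O\big(W^{-|j-k|}\big)\,z^{j-k+2}.
\]
This gives
\begin{align}
|H(z)-z^2/2|+|H'(z)-z|&=O(\lambda^{-5})&&\text{for }|z|\le5\lambda,\label{eq:H}\\
H''(z)&=1+O(\lambda^{-8})&&\text{for }|z|\le1.\label{eq:H2}
\end{align}
Also $|c_k|\ge|c_0|\ge1/U$, because $\ell\le1$. If the round is slow, \eqref{eq:H2} shows that its new $x$ has $|h^{(k)}(x)|\ge1/U$, and that it sets
\begin{equation}\label{eq:kappa}
\kappa_k=k!\,c_k\big(1+O(\lambda^{-7})\big).
\end{equation}
Now suppose a regular round of order $k$ begins with \eqref{eq:kappa} in force. The difference polynomial in step 1 is $f(z)=(1+O(\lambda^{-7}))H(z-\xi/\ell)$. By \eqref{eq:H}, it satisfies \eqref{eq:parabola} at $\xi/\ell$ with error $O(\lambda^{-5})\le\lambda^{-4}$. Lemma~\ref{lem:guess} then shows that the round is not slow.

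The regular rounds of order $k$ are consecutive, and only slow rounds change $\kappa_k$. Hence at most one of them is slow. In total at most $21D+D\le25D$ slow rounds begin with $\ell>\rho/2$.
\end{proof}

\section{Spatial Approximation}\label{sec:spatial}

We now pass from polynomial graphs to general sets. Let $t_a$ for $a\in A$, and $C_b$ for $b\in B$, be nonempty subsets of $[0,1]^2$ of constant complexity. Put $n=|A|$ and $m=|B|$, and let $0<\alpha\le1$. A $0/1$ matrix is an \emph{$\alpha$-intersection matrix} if its entry is $1$ whenever $t_a$ meets $C_b$, and $0$ whenever their distance exceeds $\alpha$.

\myParagraph{Trapezoids.}
By cylindrical decomposition, the closure of each set is a union of $O(1)$ \emph{trapezoids}
\[
P=\{(x,y):\ x\in I,\ \phi^-(x)\le y\le\phi^+(x)\}.
\]
Here $I$ is a closed interval, possibly a point, and $\phi^-\le\phi^+$ are continuous functions of constant complexity. Let $P'$ be another trapezoid, given by $I'$ and $\psi^\pm$. Put $\beta=\alpha/3$ and
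\[
\gap(P,P')=\min_{x\in I,\ x'\in I'}\big(\phi^-(x)-\psi^+(x')+|x-x'|/\beta\big).
\]
For $\tau\in[0,\beta]$, call $P$ and $P'$ \emph{$\tau$-close} if both $\gap(P,P')\le\tau$ and $\gap(P',P)\le\tau$. Let $M^\tau_{ab}$ be $1$ if some trapezoid of $t_a$ is $\tau$-close to some trapezoid of $C_b$, and $0$ otherwise.

\begin{lemma}\label{lem:close}
For every $\tau\in[0,\beta]$, the matrix $M^\tau$ is an $\alpha$-intersection matrix.
\end{lemma}

\begin{proof}
Intersecting trapezoids are clearly $\tau$-close. Suppose $P$ and $P'$ are $\tau$-close. Both minima are attained in the convex set $\Pi=\{(x,x')\in I\times I':|x-x'|\le2\beta\}$. So the conditions
\[
\phi^-(x)-\psi^+(x')\le\tau\qquad\text{and}\qquad\psi^-(x')-\phi^+(x)\le\tau
\]
define two nonempty closed subsets of $\Pi$. They cover $\Pi$, because their left sides have nonpositive sum. Since $\Pi$ is connected, they share a point. There the vertical sections of $P$ and $P'$ are at distance at most $2\beta+\tau\le\alpha$.
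\end{proof}

We have $\gap(P,P')=\min_{z\in[0,1]}(F(z)-G(z))$, where
\[
F(z)=\min_{x\in I}\big(\phi^-(x)+|x-z|/\beta\big),\qquad
G(z)=\max_{x'\in I'}\big(\psi^+(x')-|x'-z|/\beta\big).
\]
These functions are $(1/\beta)$-Lipschitz, are bounded by $1+1/\beta$, and have complexity depending only on $\Delta$. Repeat trapezoids so that all sets have equally many. Then $M^\tau$ is a fixed Boolean function of $O(1)$ \emph{gap matrices}, each of the form
\[
E_{ab}=\mathbf 1\Big[\min_{[0,1]}(F_a-G_b)\le\tau\Big].
\]
For $\gap(P',P)$ we obtain this form by negating both functions.

\myParagraph{Polynomial pieces.}
The following is an elementary case of Yomdin's approximation method~\cite{Yom87}.

\begin{lemma}\label{lem:pieces}
Fix $D$, and let $V\ge2$. Let $F:[0,1]\to[-V,V]$ be $V$-Lipschitz and of constant complexity. Then $[0,1]$ splits into $K=O(V^{3/D})$ consecutive closed intervals, on each of which $F$ is within $V^{-2}$ of a polynomial of degree at most $D$ with coefficients of size $V^{O(D)}$.
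\end{lemma}

\begin{proof}
Cut $[0,1]$ into $O(1)$ intervals inside which $F',\dots,F^{(D+2)}$ are continuous and have constant signs. Let $x$ be at distance $w>0$ from the nearer end of its interval. For $1\le j\le D+1$ the function $|F^{(j)}|$ is monotone, so it is at least $|F^{(j)}(x)|$ on an interval of length $w$. A $j$th finite difference on that interval gives $|F^{(j)}(x)|=O(V/w^j)$.

Consider one interval, of length $L$. Cut each half at distances $V^{-3}L(1+\theta)^i$ from its outer end, for $i\ge0$. Here $\theta=cV^{-3/(D+1)}$ for a small constant $c$. This makes $O(\theta^{-1}\log V)=O(V^{3/D})$ pieces. Use constants on the two end pieces, and on all pieces if $L\le V^{-3}$. Elsewhere use the Taylor polynomial of degree $D$. Its error is $O(V\theta^{D+1})\le V^{-2}$, and its coefficients have size $V^{O(D)}$ because $w\ge V^{-6}$.
\end{proof}

\myParagraph{Counting each trajectory once.}
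There are too many pieces to test one after another in a single procedure. We combine the tests linearly instead.

\begin{lemma}\label{lem:decomp}
Fix $\delta>0$, and let $V=c_0mn/\alpha$ for a large constant $c_0$. Choose $\tau\in[0,\beta]$ uniformly at random. Except with probability $O(V^{-1/2})<1/2$, the matrix $M^\tau$ is a linear combination of $O(V^\delta)$ matrices, with coefficients $O(1)$, each decided by a procedure of depth $O(\sqrt{\log V})$. For the same $\tau$, this holds for every submatrix.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pieces} to all the functions $F_a$ and $G_b$, with a degree $D\ge12$ chosen below. For a gap matrix and a pair $(a,b)$, let $J_{ij}$ be the intersection of the $i$th piece of $F_a$ and the $j$th piece of $G_b$. Altogether there are $O(mnK^2)$ numbers $\min_{J_{ij}}(F_a-G_b)$. The probability that $\tau$ is within $3V^{-2}$ of one of them is $O(mnK^2V^{-2}/\beta)=O(V^{-1/2})$. Assume that it is not.

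Fix a gap matrix $E$, and put $Z=\{z\in[0,1]:F_a(z)-G_b(z)\le\tau\}$. Let $p_a,p_b$ be the polynomials for pieces $i,j$. If $Z$ meets $J_{ij}$, the minimum of $(p_a-\tau)-p_b$ on $J_{ij}$ is at most $-V^{-2}$. Otherwise this polynomial is positive on $J_{ij}$. Theorem~\ref{thm:poly}, with $U=V^{O(D)}$, therefore decides whether $Z$ meets $J_{ij}$. With $O(1)$ further queries we decide
\[
E^{ij}_{ab}=\mathbf 1\big[Z\text{ meets }J_{ij}\text{ but does not contain its left endpoint}\big].
\]

Put $N_{ab}=\mathbf 1[0\in Z]+\sum_{i,j}E^{ij}_{ab}$. With their left endpoints removed, the intervals $J_{ij}$ partition $(0,1]$. Each nonzero term thus accounts for the left endpoint of a different component of $Z$, and $\min Z$ is always accounted for. So $N_{ab}=0$ if $Z$ is empty, and $1\le N_{ab}\le c_1$ otherwise. The bound $c_1$ on the number of components depends on $\Delta$ but not on $D$. It follows that
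\[
E_{ab}=1-\prod_{k=1}^{c_1}(1-N_{ab}/k).
\]
Substitute this in the multilinear expression for $M^\tau$ in terms of the gap matrices, and expand. We obtain $O(K^{2c_2})$ entrywise products of at most $c_2$ factors, with coefficients $O(1)$, where $c_2$ depends only on $\Delta$. A product is decided by running the procedures for its factors in turn. Take $D\ge6c_2/\delta$. All these procedures can start from any block, which covers submatrices.
\end{proof}

\begin{theorem}\label{thm:gamma}
For any $n$ trajectories and $m$ nonempty regions of constant complexity in $[0,1]^2$, any $\alpha\in(0,1]$, and any fixed $\delta>0$, there is an $\alpha$-intersection matrix whose restriction to any $n'$ rows has
\[
\gamma_2=O\big((n')^{1/4}(mn/\alpha)^\delta\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:decomp} with $\delta/3$. Apply Lemma~\ref{lem:depth} to each term, with $1-1/(2q)\le1/4+\delta/3$. Then use the triangle inequality, together with $\Lambda^{O(\sqrt{\log V})}=O(V^{\delta/3})$ and $n'\le V$.
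\end{proof}

\section{Trajectory Sampling}\label{sec:sampling}

We turn Theorem~\ref{thm:gamma} into samples by the usual halving argument~\cite{MWW93}.

\begin{lemma}\label{lem:halve}
Let $\Gamma\ge1$ and $0<\eps\le1$. Suppose a $0/1$ matrix has $m$ columns, and every set of $n'$ rows has $\gamma_2\le\Gamma(n')^{1/4}$. Then some $O((\Gamma\sqrt{\log2m}/\eps)^{4/3})$ rows preserve every column average within $\eps$.
\end{lemma}

\begin{proof}
Append a column of ones. Given $n'$ rows, color them by Fact~\ref{fact:gamma} and keep the smaller color class. While $n'$ exceeds a large multiple of $(\Gamma\sqrt{\log2m}/\eps)^{4/3}$, this keeps between $n'/4$ and $n'/2$ rows. It changes each average by $O(\Gamma\sqrt{\log2m}\,(n')^{-3/4})$. These errors grow geometrically, so their sum is at most $\eps$ when we stop.
\end{proof}

\begin{theorem}\label{thm:real}
Let $\eps,\alpha\in(0,1]$ and fix $\delta>0$. Every finite family $T$ of trajectories of constant complexity in $[0,1]^2$ has an $(\eps,\alpha)$-sample of size $O(\eps^{-4/3}(\eps\alpha)^{-\delta})$.
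\end{theorem}

\begin{proof}
Choose $T'\subseteq T$ of size $O(\eps^{-2})$ that preserves $\hit$ and $\near$ within $\eps/2$. Clip all regions to the unit square and discard the empty ones. Clipping preserves $\hit$ and cannot increase $\near$.

Call two clipped regions equivalent if they meet the same members of $T'$ and are within distance $\alpha$ of the same members. There are $m=\eps^{-O(1)}$ classes. Apply Theorem~\ref{thm:gamma} to $T'$ and one region from each class, with a sufficiently small exponent in place of $\delta$. Lemma~\ref{lem:halve}, with error $\eps/2$, gives a set $S$ of the stated size. On any subfamily of $T'$, the average of the column representing $C$ lies between $\hit(C)$ and $\near(C)$. Hence $\hit_S(C)\le\near_{T'}(C)+\eps/2$ and $\hit_{T'}(C)\le\near_S(C)+\eps/2$. The choice of $T'$ finishes the proof.
\end{proof}

\myParagraph{Removing the spatial error.}
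For integer data, $\alpha$ can be taken so small that it has no effect. The sets need not be closed or bounded.

\begin{lemma}\label{lem:exact}
Suppose finitely many trajectories and regions have $U$-small coefficients, where $U\ge2$ is an integer. They can be replaced by compact subsets of $[0,1]^2$ of constant complexity, with the same intersecting pairs, so that all other pairs are at distance at least $U^{-O(1)}$.
\end{lemma}

\begin{proof}
Write each set $X$ as a union of conjunctions of conditions $p=0$ and $p>0$. Obtain $X[\rho]$ by replacing each $p>0$ with $p\ge\rho$ and intersecting with $[-1/\rho,1/\rho]^2$. These sets are compact, and they increase to $X$ as $\rho$ decreases to $0$.

If $t$ meets $C$, then $\sup\{\rho\in(0,1]:t[\rho]\cap C[\rho]\ne\emptyset\}$ is positive. By Fact~\ref{fact:alg} it exceeds $\rho_0=U^{-c}$ for a constant integer $c$. If $t$ misses $C$, then $t[\rho_0]$ and $C[\rho_0]$ are disjoint compact sets. By the same fact their distance is at least $U^{-O(1)}$. Use the sets $X[\rho_0]$, scaled into the unit square. Any empty set gives a zero row or column and can be ignored.
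\end{proof}

\begin{theorem}\label{thm:integer}
Fix $\Delta$ and $\delta>0$. Let $T$ consist of $n$ planar semialgebraic sets of complexity at most $\Delta$, with integer coefficients of absolute value at most $U$, where $U\ge2$. With respect to all planar semialgebraic regions of complexity at most $\Delta$:
\begin{enumerate}
\item the discrepancy of $T$ is $O(n^{1/4}(nU)^\delta)$;
\item for every $\eps\in(0,1]$, there is an $\eps$-sample of $T$ of size $O(\eps^{-4/3}(U/\eps)^\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A region is specified by one of $O(1)$ Boolean formulas and a coefficient vector of fixed dimension. For each formula, the vectors whose region meets a given trajectory form a set of constant complexity with integer coefficients of size $U^{O(1)}$. By Fact~\ref{fact:alg}, some $m=n^{O(1)}$ regions with $U$-small coefficients realize every subfamily that any region realizes.

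Apply Lemma~\ref{lem:exact}. For a suitable $\alpha=U^{-O(1)}$, the only $\alpha$-intersection matrix is the true one. Theorem~\ref{thm:gamma} and Fact~\ref{fact:gamma} give the first claim, after rescaling $\delta$. For the second, first replace $T$ by an $(\eps/2)$-sample of size $O(\eps^{-2})$. Then argue in the same way and apply Lemma~\ref{lem:halve}.
\end{proof}

\myParagraph{The exponent $4/3$ is needed.}
Let $T$ be the grid of spacing $1/U$ in the unit square, with $U=\lceil1/\eps\rceil$. It approximates area in the square within $O(\eps)$ on every halfplane. So does any $\eps$-sample $S$, and any $(\eps,\alpha)$-sample with $\alpha\le\eps$. Alexander~\cite{Ale90} proved that every point set $S$ has error $\Omega(|S|^{-3/4})$ on some halfplane. Hence $|S|=\Omega(\eps^{-4/3})$. By halving, the discrepancy exponent $1/4$ cannot be lowered either.

\myParagraph{Scan statistics.}
Let $T_1$ and $T_2$ be the measured and baseline trajectories, and consider the linear statistic $\Phi(C)=|\hit_{T_1}(C)-\hit_{T_2}(C)|$ of~\cite{MXP19}. Replacing each family by an $(\eps/4)$-sample changes $\Phi$ by at most $\eps/2$. In any family of regions of constant complexity, the best region for the samples is then within $\eps$ of the true maximum. Theorem~\ref{thm:integer} can therefore replace the large random sample in that framework.

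\section{Scalable Evaluation of Candidate Regions}\label{sec:eval}

The reduction is also an algorithm. For running time, we answer point queries with partitions that shrink both sides equally. We work on a real RAM that computes with roots of polynomials of constant degree in constant time. An \emph{$s$-parameter family} consists of the planar fibers of a fixed semialgebraic subset of $\R^s\times\R^2$ defined over the integers.

\begin{theorem}\label{thm:eval}
Fix two $s$-parameter families, with $s\ge3$, and fix $\delta>0$. Take $n$ weighted trajectories from the first and $n$ regions from the second, all with integer parameters of absolute value at most $U$, where $U\ge2$. The total weight meeting each region can be computed in expected time
\[
O\big(n^{3/2-1/(8s-14)}(nU)^\delta\big).
\]
All answers are correct with probability $1-O(1/n)$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:exact} and~\ref{lem:decomp}, with $n^2\le V\le(nU)^{O(1)}$. The only source of error is the choice of $\tau$. Between queries, a procedure does constant work per index of the current block.

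The trapezoids, the functions $F$ and $G$, and the endpoints and polynomial of a specified piece all depend semialgebraically on the parameter vector. This dependence has constant complexity, since Lemma~\ref{lem:pieces} cuts at public relative positions. Each query set is defined from these data and $O(1)$ public numbers. Numbers carried over from earlier rounds by a single side enter only as query points. So in every query, the parameter vectors whose set contains a given point form a subset of $\R^s$ of constant complexity.

Put $e=2s-3$ and fix $g>(3e-2)/(2e-1)$. Assign each block a \emph{size} that bounds both of its side lengths. We claim that a query on a block of size $N$ can be answered in expected time $O(N^g)$, by blocks whose sizes satisfy $\sum_iN_i^g\le\Lambda N^g$.

For bounded $N$, use single entries. Otherwise apply Fact~\ref{fact:cut} in the plane with ratio $r^{e-1}$, and split the point lists of the cells. This leaves $r^{2e-2+o(1)}$ unfinished blocks, each with $O(N/r^{2e-2})$ points and at most $N/r^{e-1}$ sets. In each, regard the sets as points of $\R^s$ and the points as sets. Apply Fact~\ref{fact:cut} there with ratio $r$, and split the parameter vectors of each cell into groups of $O(N/r^{2e-1})$.

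We now have $r^{3e-2+o(1)}$ unfinished blocks, each of size $O(N/r^{2e-1})$. For a large constant $r$, the $g$th powers of their sizes sum to at most $N^g/2$. There are $O(1)$ finished blocks, each assigned size $N$. The claim follows by induction.

A procedure of depth $O(\sqrt{\log V})$ thus takes expected time $\Lambda^{O(\sqrt{\log V})}n^g$. The same expression bounds the total size of its final blocks. For each block labeled $1$, add the total weight of its trajectories to each of its regions. Then take the linear combination from Lemma~\ref{lem:decomp}. Finally, $(3e-2)/(2e-1)=3/2-1/(8s-14)$.
\end{proof}

Disks and circles have $s=3$. With $O(\log n)$-bit centers and radii, their intersecting pairs can thus be counted in randomized time $O(n^{7/5+\delta})$.

\section{Previous and Related Work}

Matheny, Xie and Phillips~\cite{MXP19} bounded the VC-dimension of the full model by $O(\log k)$ for trajectories represented by $k$ points, and showed that some bound on complexity is necessary. Grelier et al.~\cite{GIMS19} studied the VC-dimension of convex sets with respect to halfspaces. Samples smaller than $\eps^{-2}$ usually come from the dual and primal shatter function bounds~\cite{MWW93,Mat95}. These give the exponent $4/3$ when one side has only two parameters, as points and lines do. Disks against disks already have cubic shatter functions on both sides. We know of no earlier proof of the exponent $4/3$ for that case, even at bounded precision. Adibelli and Tomon~\cite{AT26} recently studied the discrepancy of geometric incidence systems.

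Agarwal, Pellegrini and Sharir~\cite{APS93} counted intersections of circles in time $O(n^{3/2+\delta})$. Sharir and Zahl~\cite{SZ17} cut $n$ algebraic curves into $O(n^{3/2}\operatorname{polylog}n)$ pseudo-segments. Using such cuts, Chan, Cheng and Zheng~\cite{CCZ24} counted the intersection points of algebraic arcs in time $O(n^{3/2+\delta})$. They, and independently Agarwal, Ezra and Sharir~\cite{AES24}, obtained better bounds for points against regions. Chan and Zheng~\cite{CZ26} recently reduced the number of cuts for circles and parabolas to $O(n^{13/9+\delta})$. These results allow arbitrary real input, whereas Theorem~\ref{thm:eval} improves on $3/2$ only at bounded precision.

Several ideas in our proof have precedents. Potentials on block partitions are used to analyze communication protocols with oracles~\cite{CLV19}. Approximating a curved object by an exact quadratic model over successive ranges of scales is the iteration of Pramanik and Seeger~\cite{PS07} in harmonic analysis. Verified Newton steps with bisection as a fallback are used to isolate clustered roots~\cite{SM16}. What we add is Lemma~\ref{lem:guess}, which carries out such a step using only planar point queries, and the resulting reduction.

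\section{Conclusion}

For planar trajectories of constant complexity and polynomial precision, the full model has the same sample size exponent as point data. Three questions remain. Is the factor $U^\delta$ needed? Can $n$ regions be evaluated in time near $n^{4/3}$? And does the exponent $2d/(d+1)$ for points extend to intersections in $\R^d$? The case $d=3$ would cover trajectories with timing information.

\end{document}
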